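# Sharp Limits on the Coverage Accuracy of the Analytic Doubly Robust Confidence Band in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Okui and Whang give a closed-form critical value for a doubly robust uniform confidence band. They bound its coverage error by an unspecified power of $n$ and leave open whether it is more accurate than the multiplier bootstrap. In this paper, we find the exact power and optimize it over the kernel. We consider two-sided bands with one covariate of interest, bounded scores, a smooth design, a regular parametric first stage, and a deterministic bandwidth $h$ of the recommended order $n^{-2/7}$. For every symmetric second-order kernel $K$ that is Gaussian, or compactly supported with a Lipschitz derivative, the band overcovers by $h^{\delta(K)+o(1)}$ with an explicit $\delta(K)$. The maximum of $\delta(K)$ over nonnegative kernels is $9/16$. Its supremum over kernels of arbitrary sign is $\tanh^2(B/2)=0.8791\ldots$, where $B(\cosh B-2)=3\sinh B$. The bootstrap has error at most $h^{1-o(1)}$, so it is asymptotically more accurate for every such kernel.

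## 1. Introduction

In this paper, we ask how accurate an analytic uniform confidence band can be made by the choice of its kernel. Let $Y_1$ and $Y_0$ be potential outcomes, $D$ a binary treatment, and $Y=DY_1+(1-D)Y_0$. Treatment is unconfounded given covariates $\mathbf Z$, and $X$ is one continuous coordinate of $\mathbf Z$. The target is the conditional average treatment effect function
$$g(x)=\mathbb E[Y_1-Y_0\mid X=x].$$

Lee, Okui and Whang (2017), henceforth LOW, estimate $g$ by local linear regression of a doubly robust score. Their band uses a closed-form critical value based on Piterbarg (1996). Their Theorem 2 bounds its coverage error by $O(n^{-\kappa})$ for some $\kappa>0$. Their Remark 6 notes that the multiplier bootstrap also has polynomial accuracy, and leaves the ranking of the two methods open.

We treat the two-sided band under the boundedness and smoothness conditions of Section 4. Take a deterministic bandwidth $h\asymp n^{-2/7}$, the order LOW recommend, and a symmetric second-order kernel that is Gaussian or is compactly supported with a Lipschitz derivative. We show that the band overcovers by $h^{\delta(K)+o(1)}$. For the Gaussian kernel, which LOW use, this is $n^{-1/7+o(1)}$.

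Our main result solves the resulting extremal problem. Among nonnegative kernels the best exponent is $\delta=9/16$, attained by a cubed cosine. Signed kernels do better, but every one has
$$\delta(K)<\delta_*=0.8791\ldots,$$
and this constant is sharp. Under the same conditions the bootstrap has error at most $h^{1-o(1)}$. Because $\delta_*<1$, no choice of kernel reverses the ranking. These conclusions require only one of the two working models to be correct.

This paper contributes to the literature on rates of convergence for Gaussian extremes. Polynomial rates appear in Piterbarg (1996), Piterbarg and Scherbakova (2020) and Konakov, Panov and Piterbarg (2020). The closest work is Kratz and Rootzén (1997). For the one-sided maximum on $[0,T]$, they prove an upper bound of order roughly $T^{-\delta}$, with an explicit exponent closely related to ours but capped at $1/2$. Rootzén (1983) finds the exponent $(1-r)/(1+r)$ for sequences with maximal correlation $r$. On a fixed interval, Azaïs, Bardet and Wschebor (2002) study the second term of the tail, and Taylor, Takemura and Adler (2005) bound it through a critical variance, of which $1/\delta(K)$ is a two-sided version.

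The form of $\delta(K)$ is therefore anticipated by earlier work. We add its exact optimization over kernels, and matching upper and lower bounds for the feasible band, including exponents above $1/2$.

In the literature on confidence bands, Hall (1991) compares the bootstrap with the Gumbel approximation, whose error is logarithmic. Fan, Hsu, Lieli and Zhang (2022), Imai, Qin and Yanagi (2026) and Tsuda, Jin and Okui (2026) develop bootstrap or analytic bands for treatment effect functions. To our knowledge, none of these papers gives a lower bound for the error of the analytic critical value.

Section 2 defines the band and the two critical values. Section 3 describes the exponent informally, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

## 2. The Doubly Robust Band and Its Critical Values

We observe $n$ independent copies $W_i$ of $W=(Y,D,\mathbf Z)$. Let $\pi(\mathbf Z,\theta)$ and $\mu_j(\mathbf Z,\theta)$, $j=0,1$, be working models for the propensity score and the regression functions. The parameter has fixed dimension, pseudo-true value $\theta_0$ and estimator $\hat\theta$. The score is
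$$\psi(W,\theta)=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi}.$$
If either the propensity model or the regression model is correct, then $g(x)=\mathbb E[\psi(W,\theta_0)\mid X=x]$ (LOW, Lemma 1). Put $U=\psi(W,\theta_0)-g(X)$.

### 2.1. The studentized estimator

Let $\hat g$ be the local linear regression of $\psi(W_i,\hat\theta)$ on $X_i$, with kernel $K$ and bandwidth $h$. Write $K_i(x)=K((X_i-x)/h)$, $\hat U_i=\psi(W_i,\hat\theta)-\hat g(X_i)$ and $\|K\|^2=\int K^2$. LOW's standard error is $\hat s(x)/\sqrt{nh}$, where
$$\hat s=\frac{\|K\|\,\hat v^{1/2}}{\hat f},\qquad \hat f(x)=\frac{\sum_iK_i(x)}{nh},\qquad \hat v(x)=\frac{\sum_i\hat U_i^2K_i(x)}{(n-\dim\theta)h}.$$
We normalize the interval of interest to $[0,1]$. The band with critical value $c$ covers $g$ when
$$M_n\equiv\sup_{x\in[0,1]}\sqrt{nh}\,\frac{|\hat g(x)-g(x)|}{\hat s(x)}\le c.$$

### 2.2. Two critical values

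Fix $\alpha\in(0,1)$, and put $\tau=-\log(1-\alpha)$ and $\lambda=\|K'\|^2/\|K\|^2$. LOW's analytic critical value $c_A$ is the positive solution of
$$\frac{\sqrt\lambda}{\pi h}\,e^{-c_A^2/2}=\tau. \tag{2.1}$$
The bootstrap critical value $c_B$ is the $(1-\alpha)$ quantile, given the data, of
$$M_n^*\equiv\sup_{x\in[0,1]}\frac{|\sum_iG_i\hat U_iK_i(x)|}{\sqrt{nh}\,\hat f(x)\hat s(x)},$$
where the $G_i$ are independent standard normal multipliers.

## 3. An Informal Description of the Coverage Exponent

The studentized error behaves like a stationary Gaussian process on $[0,1/h]$ with correlation function
$$\rho(t)=\|K\|^{-2}\int K(y)K(y+t)\,dy=\int\cos(\omega t)\,\Pi(d\omega).$$
Here $\Pi$ is the symmetric probability measure whose density is proportional to the squared Fourier transform of $K$, and $\lambda=\int\omega^2d\Pi$. Define the spectral kurtosis and the highest sidelobe by
$$k=\frac{\int\omega^4d\Pi}{\lambda^2}=\frac{\|K\|^2\|K''\|^2}{\|K'\|^4},\qquad r=\sup\{|\rho(t)|:t>0,\ \rho'(t)=0\}.$$
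We have $k=\infty$ if $K$ has no square-integrable weak second derivative, and we set $r=0$ if there is no critical point. The coverage exponent is
$$\delta(K)=\min\left\{\frac1{k-1},\ \frac{1-r}{1+r}\right\}. \tag{3.1}$$
It does not change when $K$ is rescaled.

Equation (2.1) sets the expected number of exits from the band equal to $\tau$. It would be exact if that number were Poisson. Exits occasionally come in pairs, however, and this makes the band conservative. A pair arises either from a flat peak with a small dip or from a second peak at a sidelobe of $\rho$. The two terms in (3.1) are the costs of these two events.

The terms compete. A small kurtosis requires a spectrum with sharp edges, and sharp edges create sidelobes. Table 1 gives some values.

**Table 1.** Coverage exponents. The five named kernels are log-concave and have $r=0$. Those with compact support are scaled to $[-1,1]$.

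| Kernel | $\lambda$ | $k$ | $\delta(K)$ | Exponent in $n$ when $h\asymp n^{-2/7}$ |
|---|---|---|---|---|
| Epanechnikov | $5/2$ | $\infty$ | $0$ | $0$ |
| Biweight | $3$ | $7/2$ | $2/5$ | $4/35$ |
| Gaussian | $1/2$ | $3$ | $1/2$ | $1/7$ |
| Triweight | $39/10$ | $110/39$ | $39/71$ | $78/497$ |
| Cubed cosine | $9\pi^2/20$ | $25/9$ | $9/16$ | $9/56$ |
| Supremum over all kernels | | | $0.8791\ldots$ | $0.2511\ldots$ |

## 4. Asymptotic Theory

Call a quantity *negligible* if it is $O(n^{-m})$ for every $m$. Write $A_n\prec b_n$, or $A_n=O_\prec(b_n)$, if $\mathbb P(|A_n|>n^\varepsilon b_n)$ is negligible for every $\varepsilon>0$. For nonrandom $A_n$, this means $A_n=O(n^\varepsilon b_n)$ for every $\varepsilon>0$.

**Assumption 1.** The kernel $K$ is even, $\int K=1$, and $m_2\equiv\int t^2K(t)\,dt\ne0$. It is either the Gaussian density or compactly supported. Its derivative has bounded variation, and $K^{(s-1)}$ is Lipschitz on $\mathbb R$ for an integer $s\ge1$.

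**Assumption 2.** For a bounded open interval $\mathcal J\supset[0,1]$, the following hold.

1. $g(X)=\mathbb E[\psi(W,\theta_0)\mid X]$, and $g''$ exists and is Lipschitz on $\mathcal J$.
2. On $\mathcal J$, the density $f$ of $X$ and $\sigma^2(x)=\mathbb E[U^2\mid X=x]$ are Lipschitz and bounded away from zero.
3. $\psi(W,\theta)$ and its first two derivatives in $\theta$ are uniformly bounded for $\theta$ near $\theta_0$.
4. $\hat\theta-\theta_0=n^{-1}\sum_i\varphi(W_i)+O_\prec(n^{-1})$ for a bounded $\varphi$ with mean zero.
5. $h=Cn^{-\eta}$ for constants $C>0$ and $1/5<\eta<1/2$.

Assumption 1 allows negative kernels and asks for less smoothness than LOW do. Assumption 2 is stronger than their moment and smoothness conditions. Conditions (3) and (4) hold for linear least squares and logit when $(Y,\mathbf Z)$ is bounded, the design is nonsingular and overlap is strict. Either working model may be misspecified.

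Let $B=3.4358\ldots$ be the positive root of
$$B(\cosh B-2)=3\sinh B,\qquad\text{and put}\qquad \delta_*=\tanh^2(B/2)=0.8791\ldots$$
Our main result is as follows.

**Theorem 1.** *Let $K$ satisfy Assumption 1.*

*(i) If $K\ge0$, then $\delta(K)\le9/16$. Equality holds for $K(t)=\frac{3\pi}8\cos^3(\pi t/2)\mathbf 1\{|t|\le1\}$.*

*(ii) In general, $\delta(K)<\delta_*$. The supremum of $\delta(K)$ equals $\delta_*$, even among infinitely differentiable kernels supported on $[-1,1]$.*

The next theorem links $\delta(K)$ to coverage. Put
$$R_n=h+nh^5+(nh)^{-s/(2s+1)}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a number $\Delta(h)$, depending only on $h$, $K$ and $\alpha$, that is positive for small $h$ and satisfies $\Delta(h)=h^{\delta(K)+o(1)}$, such that*
$$\mathbb P(M_n\le c_A)=1-\alpha+\Delta(h)+O_\prec(R_n).$$
*Moreover,*
$$\mathbb P(M_n\le c_B)=1-\alpha+O_\prec(R_n).$$

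If $s\ge2$ and $1/4\le\eta\le2/7$, then $R_n=O(h)$. Since $\delta_*<1$, the two theorems give the following.

**Corollary 3.** *Let Assumptions 1 and 2 hold with $s\ge2$ and $1/4\le\eta\le2/7$. Then the analytic band overcovers by $n^{-\eta\delta(K)+o(1)}$, while the coverage error of the bootstrap band is at most $n^{-\eta+o(1)}$ in absolute value.*

*In particular, suppose that $\eta=2/7$ and that the analytic band has coverage error $O(n^{-\kappa})$. Then $\kappa\le1/7$ for the Gaussian kernel, $\kappa\le9/56$ for every nonnegative kernel, and $\kappa<2\delta_*/7$ for every kernel. None of these three constants can be lowered.*

*Remark 1.* For other bandwidths, Theorem 2 gives the exact exponent and the same ranking whenever
$$\eta\,\delta(K)<\min\{5\eta-1,\ s(1-\eta)/(2s+1)\}.$$
For the Gaussian kernel, this covers $2/9<\eta<1/2$. The condition always holds for the Epanechnikov kernel, whose coverage error therefore decays more slowly than every power of $n$. That kernel is mentioned in LOW's algorithm but excluded by their assumptions.

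*Remark 2.* The loss comes from the closed form (2.1). By Lemma 8 below, the exact quantile of the stationary Gaussian supremum has coverage error $O_\prec(R_n)$, although it also makes no use of the data.

*Remark 3.* These results concern exponents, and do not rank the methods at a given sample size. LOW's simulations, which use unbounded covariates and a data-driven bandwidth, mostly show undercoverage.

*Remark 4.* The extremal correlation function in Theorem 1(ii) is van der Maas's (1954) limit of the Dolph–Chebyshev antenna pattern. Its classical optimality is among functions of a given bandwidth. Our competitors have unbounded spectrum, so we construct a dual certificate, in the spirit of linear programming bounds such as Cohn and Elkies (2003). The variational problem behind Theorem 1(i) also occurs in the buckling of a plate against a rigid support (Seide, 1958), and we do not claim that inequality as new.

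## 5. Conclusion

We have found the best coverage exponent that the choice of kernel can give the analytic two-sided band, for one covariate and bounded, smooth designs. At the recommended bandwidth, moving from the Gaussian kernel to the cubed cosine raises the exponent in $n$ from $1/7$ to $9/56$. Signed kernels approach $0.2511\ldots$, and the bootstrap achieves at least $2/7$ for kernels with a Lipschitz derivative.

Three questions remain. First, the extremal problem has analogues in dimensions two and three. Second, our result for the bootstrap is only an upper bound. Third, we have not treated data-driven bandwidths.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. Since $\Pi$ has a density and a finite second moment, $\rho$ is twice continuously differentiable, $|\rho(t)|<1$ for $t\neq0$, and $\rho,\rho'\to0$ at infinity. Also $\rho'<0$ just to the right of zero, so $r<1$. For $t_0>0$ and $r'\ge r$,
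$$\rho\ge-r\ \text{ everywhere},\qquad \rho(t_0)\le r'\ \Longrightarrow\ \rho\le r'\text{ on }[t_0,\infty). \tag{A.1}$$
Indeed, a violation would produce a local extremum of modulus greater than $r$.

### A.1. The extremal problem

**Proof of Theorem 1(i).** We may assume that $k<\infty$. For $\varepsilon>0$, integrating the derivative of $K'^3/(K+\varepsilon)$ gives
$$3\int\frac{K''K'^2}{K+\varepsilon}=\int\frac{K'^4}{(K+\varepsilon)^2}.$$
Hence
$$0\le\int\Big(K''+3K-\frac23\frac{K'^2}{K+\varepsilon}\Big)^2=\|K''\|^2-6\|K'\|^2+9\|K\|^2-4\int\frac{KK'^2}{K+\varepsilon}.$$
Since $K'=0$ wherever $K=0$, letting $\varepsilon\to0$ yields $k\lambda^2-10\lambda+9\ge0$. Rescale $K$ so that $\lambda=9/5$. Then $k\ge25/9$, so $\delta(K)\le9/16$.

For $4\cos^3t=3\cos t+\cos3t$ on $[-\pi/2,\pi/2]$, orthogonality gives $\|K\|^2:\|K'\|^2:\|K''\|^2=10:18:90$. Thus $k=25/9$. This kernel is log-concave, and hence so is $\rho$. It follows that $\rho'(t)<0$ whenever $t>0$ and $\rho(t)>0$, so $r=0$. ∎

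**Proof of Theorem 1(ii).**

*Step 1: the extremal function.* The function
$$\cosh x-\frac{3\sinh x}{x}-2=-4+\sum_{m\ge2}\frac{(2m-2)x^{2m}}{(2m+1)!}$$
increases on $(0,\infty)$. Its root $B$ is therefore unique, and evaluation gives $3.43<B<3.44$. Put $r_*=1/\cosh B\in(0.064,0.065)$ and
$$\rho_*(t)=r_*\cosh\sqrt{B^2-t^2}.$$
The classical identity (van der Maas, 1954)
$$\cosh\sqrt{B^2-t^2}=\cos t+\int_0^1\frac{B\,I_1(B\sqrt{1-\omega^2})}{\sqrt{1-\omega^2}}\cos(\omega t)\,d\omega,$$
where $I_1$ is the modified Bessel function, shows that $\rho_*$ is the characteristic function of a symmetric law $\Pi_*$ on $[-1,1]$.

By Taylor expansion at zero, the second moment of $\Pi_*$ is $\lambda_*=\tanh B/B$ and its fourth moment is $3(1-\lambda_*)/B^2$. The equation for $B$ says that $3\lambda_*=1-2r_*$. Since $B^2\lambda_*^2=1-r_*^2$, the kurtosis of $\Pi_*$ is
$$k_*=\frac{3(1-\lambda_*)}{1-r_*^2}=\frac2{1-r_*},\qquad\text{so that}\qquad\frac1{k_*-1}=\frac{1-r_*}{1+r_*}=\delta_*.$$
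At the points $t_j=\sqrt{B^2+\pi^2j^2}$, $j\ge1$, we have $\rho_*(t_j)=(-1)^jr_*$.

*Step 2: a certificate.* Let $w=\sqrt{z^2+B^2}$ and $S(z)=\sinh w/w$. The function $S$ is entire and even, and its zeros are the simple zeros $\pm it_j$. For large $|z|$ we take the branch $w=z+O(1/|z|)$. Comparison with $\sinh z$ gives
$$|1/S(z)|\le C|z|e^{-|\operatorname{Re}z|} \tag{A.2}$$
on the half-plane $\operatorname{Re}z\ge1$, and on the circles $|z|=(N+\frac12)\pi$ for large integers $N$. For $\omega\ge0$, define
$$Q(\omega)=\frac{24S(0)}{2\pi i}\int_{1-i\infty}^{1+i\infty}\frac{e^{\omega z}}{z^5S(z)}\,dz.$$

Close the contour to the left along these circles. At $z=\pm it_j$ we have $z^5S'(z)=(-1)^jt_j^6/(\pi j)^2$. Near zero,
$$S(z)/S(0)=1+\frac{B\coth B-1}{2B^2}z^2+O(z^4).$$
The residue theorem therefore gives
$$Q(\omega)=\omega^4-a\omega^2+b+\sum_{j\ge1}(-1)^jw_j\cos(\omega t_j),\qquad w_j=\frac{48S(0)\pi^2j^2}{t_j^6}>0, \tag{A.3}$$
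where $b$ is a constant and
$$a=\frac{6(B\coth B-1)}{B^2}=2k_*\lambda_*=\frac{4(1-2r_*)}{3(1-r_*)}\in(1.24,1.25).$$
Extend $Q$ evenly. We claim that
$$Q(\omega)=0\ \text{ for }|\omega|\le1,\qquad Q(\omega)>0\ \text{ for }|\omega|>1. \tag{A.4}$$

For $0\le\omega\le1$, move the line of integration to $\operatorname{Re}z\to+\infty$. By (A.2), the integral tends to zero.

Next let $1<\omega\le\sqrt{1.4}$. For large $\operatorname{Re}z$,
$$\frac1{z^5S(z)}=2\Big(\frac1{z^3}+\frac{B^2}{z^5}\Big)\frac{e^{-w}}w+O(|z|^{-4}e^{-3\operatorname{Re}z}).$$
The last term contributes nothing, by the same shift of the line. The function $e^{-w}/w$ is the Laplace transform of $J_0(B\sqrt{y^2-1})\mathbf 1\{y>1\}$ (Abramowitz and Stegun, 1964, §29.3). Thus
$$Q(\omega)=48S(0)\int_1^\omega\Big\{\frac{(\omega-y)^2}2+\frac{B^2(\omega-y)^4}{24}\Big\}J_0\big(B\sqrt{y^2-1}\big)\,dy.$$
The argument of $J_0$ is at most $3.44\sqrt{0.4}<2.2$, and the first zero of $J_0$ exceeds $2.4$. Hence $Q(\omega)>0$.

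Finally let $\omega^2\ge1.4$. The equation $Q(0)=0$ gives $b-\sum_jw_j=-2\sum_{j\text{ even}}w_j$. Since $S(0)<4.53$ and $t_2^2>51.2$,
$$w_2<0.065,\qquad\sum_{j=4,6,\ldots}w_j\le\frac{48S(0)}{16\pi^4}\Big(\frac{\pi^4}{90}-1\Big)<0.012.$$
By (A.3), $Q(\omega)\ge\omega^2(\omega^2-1.25)-0.16\ge0.05$. This proves (A.4).

*Step 3: the upper bound.* Suppose that $\delta(K)\ge\delta_*$. Then $k\le k_*$ and $r\le r_*$. Rescale $K$ so that $\lambda=\lambda_*$.

The identity $\cos(\pi x/2)=(1-x^2)\int_0^{\pi/2}\cos(xy)\cos y\,dy$ implies that $\cos(\pi x)\le2(1-x^2)^2-1$ for all $x$. Take $x=\omega/\Omega$, where $\Omega^2=k_*\lambda_*=a/2$, and integrate against $\Pi$:
$$\rho(\pi/\Omega)\le1-\frac4{k_*}+\frac{2k}{k_*^2}\le1-\frac2{k_*}=r_*.$$
Since $\pi/\Omega<4.1<t_1$, (A.1) gives $|\rho(t_j)|\le r_*$ for all $j\geq1$. Consequently,
$$\int Q\,d\Pi\le k_*\lambda_*^2-a\lambda_*+b+r_*\sum_jw_j=\int Q\,d\Pi_*=0.$$
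By (A.4), $\Pi$ is supported on $[-1,1]$. This is impossible, because the Fourier transform of $K$ is a nonzero entire function.

*Step 4: sharpness.* For $\varepsilon>0$, let $\rho_\varepsilon(t)=\rho_*(t)e^{-\varepsilon t^2/2}$. Its spectral law $\Pi_**N(0,\varepsilon)$ has an even density, and its kurtosis $k_\varepsilon$ tends to $k_*$ as $\varepsilon\to0$. The inverse Fourier transform $K_\varepsilon$ of the square root of this density is a real even function in the Sobolev space $H^2$. Its correlation function is $\rho_\varepsilon$.

Approximate $K_\varepsilon$ in $H^2$ by smooth, even, compactly supported functions $K$. After an arbitrarily small perturbation, $\int K\ne0$ and $\int t^2K\ne0$. Along the approximation, $k\to k_\varepsilon$, and $\rho\to\rho_\varepsilon$ uniformly together with two derivatives.

Now $\rho_\varepsilon''(0)<0$, $\rho_\varepsilon'<0$ on $(0,B]$, and $|\rho_\varepsilon|\le r_*$ on $[B,\infty)$. Hence $\rho$ eventually has no critical point in $(0,B]$, and $\limsup r\le r_*$. Rescale each $K$ to have support in $[-1,1]$ and integral one. Letting $\varepsilon\to0$ gives kernels with $\delta(K)\to\delta_*$. ∎

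### A.2. The stationary Gaussian process

Put $T=1/h$, $L=\log T$ and $\delta=\delta(K)$. Let $\mathbb W$ be white noise, and let $\xi(t)=\mathbb W(K(\cdot-t))/\|K\|$. Since $K'$ is bounded and of bounded variation, $\mathbb E(\xi'(t)-\xi'(0))^2\le C|t|$, so $\xi$ has $C^1$ paths. Write $|F|_A=\sup_A|F|$ and $|F|_T=|F|_{[0,T]}$. We use three standard facts.

**(F1) Anti-concentration.** For a compact set $A$ and every $u$,
$$\mathbb P\big(\big||\xi|_A-u\big|\le\varepsilon\big)\le4\varepsilon(1+\mathbb E|\xi|_A)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1). For $A\subset[-T,T]$, the right side is at most $C\varepsilon\sqrt L$.

**(F2) Rice's formulas** (Azaïs and Wschebor, 2009, Chapters 1 and 3). Call $t$ an *exit* if $|\xi(t)|=u$ and $\xi(t)\xi'(t)>0$. Almost surely $\xi'\neq0$ wherever $|\xi|=u$. Exits have intensity $\nu=\sqrt\lambda\,e^{-u^2/2}/\pi$, so
$$\mathbb P(|\xi|_{[0,\ell]}>u)\le C(1+\ell)e^{-u^2/2}.$$
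Pairs of exits at distance $t>0$ have intensity $2\Lambda_+(t)+2\Lambda_-(t)$, where
$$\Lambda_\pm(t)=\phi_t(u,\pm u)\,\mathbb E\big[\xi'(0)^+(\pm\xi'(t))^+\mid\xi(0)=u,\ \xi(t)=\pm u\big]$$
and $\phi_t$ is the density of $(\xi(0),\xi(t))$.

**(F3) Poisson approximation.** Suppose that each indicator $\chi_j$ is independent of the family indexed outside a set $\mathcal N_j\ni j$. Then
$$\Big|\mathbb P\Big(\sum_j\chi_j=0\Big)-e^{-\sum_j\mathbb E\chi_j}\Big|\le\sum_j\sum_{i\in\mathcal N_j}\mathbb E\chi_i\,\mathbb E\chi_j+\sum_j\sum_{i\in\mathcal N_j\setminus\{j\}}\mathbb E\chi_i\chi_j$$
(Arratia, Goldstein and Gordon, 1989, Theorem 1).

If $K$ has compact support, put $K^\circ=K/\|K\|$. If $K$ is Gaussian, multiply it by a smooth cutoff that equals one on $[-L/2,L/2]$ and vanishes outside $[-L,L]$, and normalize in $L^2$ to obtain $K^\circ$.

For large $n$, the process $\xi^\circ(t)=\mathbb W(K^\circ(\cdot-t))$ is independent on sets at distance at least $2L$. Also $|\xi-\xi^\circ|_{[-T,T]}\prec n^{-m}$ for every $m$. By (F1), the events $\{|\xi|_A\le u\}$ and $\{|\xi^\circ|_A\le u\}$ differ with negligible probability, uniformly in $u$ and $A\subset[-T,T]$.

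Define
$$V(t)=\operatorname{Var}(\xi(t)\mid\xi(0),\xi'(0))=1-\rho^2-\rho'^2/\lambda,\qquad H(t)=\frac{V(t)}{(1-\rho(t))^2}.$$
Both are positive for $t>0$, because $\Pi$ has a density. The next lemma adapts the critical variance calculation of Taylor, Takemura and Adler (2005).

**Lemma 4.** $\displaystyle\delta=\inf_{t>0}\min\Big\{\frac1{H(t)},\ \frac{1+\rho(t)}{1-\rho(t)}\Big\}.$

*Proof.* We have
$$V(t)=\int(1-\cos\omega t)^2d\Pi-(1-\rho)^2+\min_x\int(\sin\omega t-x\omega)^2d\Pi$$
and $1-\rho\sim\lambda t^2/2$ as $t\to0$. Hence $H(0+)=k-1$. This follows from dominated convergence if $k<\infty$ (take $x=t$), and from Fatou's lemma otherwise. Also $H(\infty)=1$.

At a critical point of $\rho$, $H=(1+\rho)/(1-\rho)$, so the minimum in the statement equals $(1-|\rho|)/(1+|\rho|)$. Thus the infimum is at most $\delta$.

For the converse, we may assume that $k<\infty$. By (A.1), $(1+\rho)/(1-\rho)\ge\delta$. Both limits of $H$ are at most $1/\delta$, so it remains to bound $H$ where $H'=0$. We have
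$$H'=2\rho'\,\frac{V-(1-\rho)(\rho+\rho''/\lambda)}{(1-\rho)^3}.$$
If $\rho'=0$, then $H\le(1+r)/(1-r)$. Otherwise $V/(1-\rho)=\rho+\rho''/\lambda$. The right side is the covariance of $\xi(t)$ with $\xi(0)+\xi''(0)/\lambda$, where $\xi''$ is the mean-square derivative. This variable has variance $k-1$ and is uncorrelated with $\xi(0)$ and $\xi'(0)$. Hence $V/(1-\rho)\le\sqrt{(k-1)V}$, that is, $H\le k-1$. ∎

**Lemma 5.** *For fixed $\alpha$, $\Delta(h)\equiv\mathbb P(|\xi|_T\le c_A)-(1-\alpha)$ is positive for small $h$, and $\Delta(h)=h^{\delta+o(1)}$.*

*Proof.* Put $u=c_A$, so that $T\nu=\tau$ and $e^{-u^2/2}\asymp1/T$.

*Step 1: reduction to pairs.* Divide $[0,T]$ into $m$ blocks $\mathcal B_1,\dots,\mathcal B_m$ of equal length $\ell\in[2L,4L]$, and let $\mathcal B_0=[-\ell,0]$. By (F2), $\mathbb P(|\xi|_{\mathcal B_j}>u)=O(L/T)$. Put
$$\chi_j=\mathbf 1\{|\xi|_{\mathcal B_{j-1}}\le u<|\xi|_{\mathcal B_j}\}.$$
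The events $\{|\xi|_T\le u\}$ and $\{\sum_j\chi_j=0\}$ differ only if $|\xi|_{\mathcal B_0}>u$.

With $\xi^\circ$ in place of $\xi$, (F3) applies with $\mathcal N_j=\{i:|i-j|\le2\}$. Moreover, $\chi_j\chi_{j+1}=0$ and $\mathbb E\chi_j\chi_{j+2}=O(L^2/T^2)$. Returning to $\xi$, we obtain
$$\mathbb P(|\xi|_T\le u)=e^{-m\mathbb E\chi_1}+O(L/T).$$

Let $N_j$ count the exits in $\mathcal B_j$, let $N=N_0+N_1$, and define
$$d=\mathbb E\big[N_1-\mathbf 1\{N_0=0,\ N_1\ge1\}\big].$$
Almost surely $\chi_1=\mathbf 1\{|\xi(-\ell)|\le u,\ N_0=0,\ N_1\ge1\}$. Comparison with $\xi^\circ$ gives $\mathbb P(|\xi(-\ell)|>u,\ |\xi|_{\mathcal B_1}>u)=O(L/T^2)$. Thus $\mathbb E\chi_1=\ell\nu-d+O(L/T^2)$, and
$$\Delta(h)=e^{-\tau}(e^{md}-1)+O(L/T). \tag{A.5}$$
Here $0\le md\le\tau$, and
$$\mathbb P(N_1\ge2)\le d\le\mathbb E[N(N-1)].$$
Since $\delta<1$ by Theorem 1, it suffices to prove that $d=T^{-1-\delta+o(1)}$.

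*Step 2: upper bound.* If $k=\infty$, then $\delta=0$, and $d\le\ell\nu$ suffices. Let $k<\infty$ and $\bar t=\min(t,1)$. Then $1-\rho\asymp\bar t^2$, $1+\rho\asymp1$ and $|\rho'|\le C\bar t$. Given $\xi(0)$ and $\xi(t)$, each of $\xi'(0)$ and $\xi'(t)$ has variance
$$\sigma_t^2=\lambda H\,\frac{1-\rho}{1+\rho}\le C\bar t^2.$$
Also $\phi_t(u,\pm u)\le C\bar t^{-1}e^{-u^2/(1\pm\rho)}$.

Given $\xi(0)=\xi(t)=u$, the two derivatives have means $\mp u\rho'/(1+\rho)$. One of these is nonpositive. The conditional probability that both derivatives are positive is therefore at most $\exp\{-u^2\rho'^2/(2(1+\rho)^2\sigma_t^2)\}$. Substituting $\rho'^2/\lambda=1-\rho^2-V$ gives
$$\frac2{1+\rho}+\frac{\rho'^2}{(1+\rho)^2\sigma_t^2}=1+\frac1H\ge1+\delta.$$
Every conditional $L^p$ norm of $\xi'(0)\xi'(t)$ with $p<\infty$ is $O(u^2\bar t^2)$. For $0<\varepsilon<1$, Hölder's inequality thus yields
$$\sup_{t>0}\Lambda_+(t)\le C_\varepsilon u^2e^{-(1-\varepsilon)(1+\delta)u^2/2}. \tag{A.6}$$

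Given $\xi(0)=-\xi(t)=u$, the means are $O(u/\bar t)$. Hence $\Lambda_-(t)\le Cu^2\bar t^{-3}e^{-u^2/(1-\rho)}$. The factor $\bar t^{-3}e^{-\varepsilon u^2/(1-\rho)}$ is bounded for $u\geq1$, and $2/(1-\rho)\ge1+\delta$ by Lemma 4. So (A.6) also holds for $\Lambda_-$. Integrating over pairs in $[-\ell,\ell]$ gives $d\le T^{-1-\delta+o(1)}$.

*Step 3: lower bound.* Consider functions $F(y)=\mathbb E[\zeta\xi(y)]$, with $\zeta$ in the Gaussian span of $\xi$, and call $\mathbb E\zeta^2$ the cost of $F$. Each such function tends to zero at infinity.

The least cost subject to $F(0)=F(t)=1$ and $F'(0)=-\gamma$ tends to $1+1/H(t)$ as $\gamma\downarrow0$. The least cost subject to $F(0)=1$ and $F(t)=-1$ is $1+(1+\rho(t))/(1-\rho(t))$. In both cases $|F|<1$ somewhere in $(0,t)$.

Fix $\varepsilon>0$, choose $t$ by Lemma 4, and multiply the resulting $F$ by a number slightly above one. We obtain a function of cost less than $1+\delta+\varepsilon$, and points $y_1<y_2<y_3<y_4$, with
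$$|F(y_1)|,\ |F(y_3)|<1<|F(y_2)|,\ |F(y_4)|.$$
By the Cameron–Martin formula, $(\xi(y_i)/u)_{i\le4}$ lies in any fixed neighborhood of $(F(y_i))_{i\le4}$ with probability at least $e^{-(1+\delta+\varepsilon)u^2/2}$ for large $u$. For a small neighborhood, this forces two exits in $(y_1,y_4)$. Since $\ell\to\infty$, stationarity gives $\mathbb P(N_1\ge2)\ge cT^{-1-\delta-\varepsilon}$. ∎

### A.3. Bias and first-stage estimation

If one working model is wrong, estimating $\theta_0$ can shift the studentized process by an amount of order $h^{1/2}$. A direct use of (F1) could then not detect exponents $\delta\ge1/2$. We show that such shifts matter only at second order.

Call a sequence of levels *regular* if $u^2/(2\log T)\to1$. For a bounded function $q$, write $\bar q(t)=\int K^\circ(y-t)q(y)\,dy$.

**Lemma 6.** *Let $u$ be regular and $\sup|q_0|\le\beta\le1$. Let $q_1,q_2$ be uniformly bounded vector functions of fixed dimension. Let $\zeta$ be centered and jointly Gaussian with $\mathbb W$, with bounded covariance $\Sigma$ and $\operatorname{Cov}(\mathbb W(F),\zeta)=h^{1/2}\int Fq_2$. Then, uniformly in $q_0$,*
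$$\mathbb P\big(|\xi^\circ+\bar q_0+h^{1/2}\bar q_1^\top\zeta|_T\le u\big)-\mathbb P(|\xi^\circ|_T\le u)\prec\beta^2+h.$$

*Proof.* Let $\tilde\xi$ be an independent copy of $\xi^\circ$, with white noise $\tilde{\mathbb W}$. For $a\in[0,1]$, put
$$\Xi_a=\sqrt a\,\tilde\xi+\sqrt{1-a}\,(\xi^\circ+h^{1/2}\bar q_1^\top\zeta),\qquad\Psi_a(q)=\mathbb P(|\Xi_a+\bar q|_T\le u).$$
We first show that, uniformly over $a>0$ and functions $p,q$ bounded by one,
$$\Psi_a(q+p)+\Psi_a(q-p)-2\Psi_a(q)\prec a^{-1}\sup|p|^2. \tag{A.7}$$

Let $p_j=p\mathbf 1_{[j,j+1)}$. Then $\bar p_j$ vanishes on $[0,T]$ outside $S_j=[j-L,j+1+L]\cap[0,T]$, and only $O(T)$ indices matter. Consider the path $\Xi_a+\bar q+\sum_jy_j\bar p_j$ with $|y_j|\le1$. For any event $\mathcal E$ concerning this path, the Cameron–Martin formula for $\tilde{\mathbb W}$ and Hölder's inequality give
$$\Big|\frac{\partial^2\mathbb P(\mathcal E)}{\partial y_i\partial y_j}\Big|=\frac1a\Big|\mathbb E\,\mathbf 1_{\mathcal E}\Big\{\tilde{\mathbb W}(p_i)\tilde{\mathbb W}(p_j)-\int p_ip_j\Big\}\Big|\le\frac{C_\varepsilon\sup|p|^2}a\,\mathbb P(\mathcal E)^{1-\varepsilon}. \tag{A.8}$$

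Let $\mathcal E_j$ be the event that the modulus of the path exceeds $u$ on $S_j$. Let $\mathcal O$ be the event that it does not exceed $u$ on $[0,T]\setminus(S_i\cup S_j)$. Except with negligible probability, the path is within a constant of $\sqrt a\,\tilde\xi+\sqrt{1-a}\,\xi^\circ$, which has the law of $\xi^\circ$. By (F2), $\mathbb P(\mathcal E_j)\prec T^{-1}$. There are two cases.

- If $|i-j|\le4L+1$, write the coverage indicator as $\mathbf 1_{\mathcal O}-\mathbf 1_{\mathcal O\cap(\mathcal E_i\cup\mathcal E_j)}$. The first term depends on neither $y_i$ nor $y_j$. The second event has probability $O_\prec(T^{-1})$.
- Otherwise, write it as $\mathbf 1_{\mathcal O}(1-\mathbf 1_{\mathcal E_i})(1-\mathbf 1_{\mathcal E_j})$. Only the term $\mathbf 1_{\mathcal O\cap\mathcal E_i\cap\mathcal E_j}$ depends on both $y_i$ and $y_j$. This event has probability $O_\prec(T^{-2})$, since $S_i$ and $S_j$ are at least $2L$ apart.

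There are $O(TL)$ pairs of the first kind and $O(T^2)$ of the second. Summing (A.8) bounds the second derivative of $y\mapsto\Psi_a(q+yp)$ on $[-1,1]$, which proves (A.7).

Now stack $P_+=(q_1+q_2,\ \Sigma^{1/2}q_1)$ and $P_-=(q_1,q_2)$. The covariance function of $\Xi_a$ is that of $\xi^\circ$ plus
$$(1-a)h\{\bar P_+(t)^\top\bar P_+(t')-\bar P_-(t)^\top\bar P_-(t')\}.$$
Hence, for an independent standard normal vector $G$,
$$\Xi_{a/2}+\sqrt{ah/2}\,\bar P_-^\top G\ \overset d=\ \Xi_a+\sqrt{ah/2}\,\bar P_+^\top G.$$
Add $\bar q_0$ to both sides. By (A.7) and the symmetry of $G$, removing the $G$ term from either side changes the coverage probability by $O_\prec(h)$. Therefore $\Psi_{a/2}(q_0)-\Psi_a(q_0)\prec h$, uniformly in $a$.

After $O(\log n)$ halvings, we get $\Psi_{a_0}(q_0)-\Psi_1(q_0)\prec h$ for some $a_0\le h^2$. Next, $\Psi_1(q_0)=\Psi_1(-q_0)$, so (A.7) gives $\Psi_1(q_0)-\Psi_1(0)\prec\beta^2$. Finally, $|\Xi_{a_0}-\Xi_0|_T\prec h$. Apply the preceding bounds at the regular levels $u\pm n^\varepsilon h$, for small $\varepsilon$, and use (F1). ∎

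### A.4. The feasible band

Put $v=\sigma^2f$, $e_i=U_iv(X_i)^{-1/2}\mathbf 1\{X_i\in\mathcal J\}$ and $\gamma_n=h+(nh)^{-1/2}$. Define
$$\xi_n(t)=\frac1{\sqrt{nh}}\sum_ie_iK^\circ(X_i/h-t),\qquad\zeta_n=\frac1{\sqrt n}\sum_i\varphi(W_i).$$
Let $\dot\psi(x)=\mathbb E[\partial_\theta\psi(W,\theta_0)\mid X=x]$. For $hy\in\mathcal J$, set
$$q_0(y)=\tfrac12m_2\sqrt{nh^5}\,(g''fv^{-1/2})(hy),\qquad q_1(y)=(\dot\psi fv^{-1/2})(hy),$$
and let both functions vanish elsewhere.

**Lemma 7.** *Uniformly in $x=ht\in[0,1]$,*
$$\sqrt{nh}\,\frac{\hat g(x)-g(x)}{\hat s(x)}=\xi_n(t)+\bar q_0(t)+h^{1/2}\bar q_1(t)^\top\zeta_n+O_\prec(\gamma_n).$$

*Proof.* Let $\mathcal J'\subset\mathcal J$ be a closed interval containing $[0,1]$ in its interior, and put $y_i=(X_i-x)/h$. For bounded $A$ and fixed $j$, Bernstein's inequality on a polynomially fine grid shows that $(nh)^{-1}\sum_iA(W_i)y_i^jK(y_i)$ is within $O_\prec((nh)^{-1/2})$ of its mean, uniformly on $\mathcal J'$. The same holds with $|y_i^jK(y_i)|$.

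The normalized local design matrix is thus $f(x)\operatorname{diag}(1,m_2)+O_\prec(\gamma_n)$. It follows that
$$\hat g(x)=\frac1{nh}\sum_i\{A_0(x)+A_1(x)y_i\}K(y_i)\psi(W_i,\hat\theta),$$
with $A_0=1/f+O_\prec(\gamma_n)$ and $A_1\prec\gamma_n$. Substitute
$$\psi(W_i,\hat\theta)=g(X_i)+U_i+n^{-1/2}\partial_\theta\psi(W_i,\theta_0)^\top\zeta_n+O_\prec(n^{-1}).$$
The weights reproduce linear functions, $g''$ is Lipschitz, $\zeta_n\prec1$ and $nh^5\to0$. Hence, uniformly on $\mathcal J'$,
$$\hat g(x)-g(x)=\frac{h^2m_2g''(x)}2+\frac{\sum_iU_iK(y_i)}{nhf(x)}+\frac{\mathbb E[\dot\psi(X_1)K(y_1)]^\top\zeta_n}{\sqrt n\,hf(x)}+O_\prec\Big(\frac{\gamma_n}{\sqrt{nh}}\Big). \tag{A.9}$$

In particular, $\hat U_i-U_i\prec(nh)^{-1/2}$ uniformly over $X_i\in\mathcal J'$. If $K$ has compact support, the other observations do not enter $\hat v$ on $[0,1]$. If $K$ is Gaussian, their weights are $O(e^{-c/h^2})$. Comparing the weighted least squares fit with the zero fit then gives $\hat U_i^2\le\sum_j\psi(W_j,\hat\theta)^2\prec n$, so their contribution is negligible.

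Therefore $\hat v-v\prec\gamma_n$ and $\hat s=\|K\|v^{1/2}/f+O_\prec(\gamma_n)$ on $[0,1]$. Multiply (A.9) by $\sqrt{nh}/\hat s$. In the second and third terms, replace $v(x)^{-1/2}$ by its value at the observation. The change in that factor is $O(h|y_i|)$, so the total change is $O_\prec(h)$, by Bernstein's inequality for the centered sum. The first term equals $\bar q_0(t)+O_\prec(\gamma_n)$, because $g''fv^{-1/2}$ is Lipschitz and $\int K=1$. ∎

The next proof couples sums cell by cell, a standard device in strong approximation.

**Lemma 8.** *For regular levels $u$, $\ \mathbb P(M_n\le u)-\mathbb P(|\xi|_T\le u)\prec R_n$. Moreover,*
$$\sup_u\big|\mathbb P(M_n^*\le u\mid W_1,\dots,W_n)-\mathbb P(|\xi|_T\le u)\big|\prec R_n.$$

*Proof.* The empirical, multiplier and stationary processes have polynomially bounded Lipschitz constants, except with negligible probability. It therefore suffices to bound their differences at each point of a polynomially fine grid.

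*Step 1: cells.* Let $b=(nh)^{-1/(2s+1)}$, so that $b^s=(nhb)^{-1/2}\le R_n$. Cover $[-L,T+L]$ by $O(T/b)$ consecutive cells $\mathcal C_j\subset\mathcal J/h$, $j\ge1$, of length $b$. Let $\mathcal C_0$ be the rest of the line. On $\mathcal C_j$, let $\Phi_j(y)=(1,z,\dots,z^{s-1})^\top$, where $z\in[0,1)$ is the relative position of $y$ in the cell.

Taylor expansion gives a piecewise polynomial $K^\flat_t(y)=c_j(t)^\top\Phi_j(y)$ within $Cb^s$ of $K^\circ(y-t)$. The coefficients are bounded, and both functions vanish outside $O(L/b)$ cells. Replacing $K^\circ(\cdot-t)$ by $K_t^\flat$ changes $\xi_n(t)$ and $\xi^\circ(t)$ by $O_\prec(b^s)$, by Bernstein's inequality and the Gaussian tail bound.

*Step 2: coupling.* We use the following consequence of Zaitsev (1987, Theorem 1.1) and Strassen's theorem. For each $x>0$, a sum of independent, centered, uniformly bounded random vectors can be coupled with a centered Gaussian vector of the same covariance, so that they differ by more than $x$ with probability at most $Ce^{-x/C}$. The constant depends only on the bound and the dimension.

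Let $p_j=\mathbb P(X/h\in\mathcal C_j)$, let $n_j$ be the number of observations in that cell, and let $\varphi_j=\mathbb E[\varphi\mid X/h\in\mathcal C_j]$. Put
$$V_j(W)=\mathbf 1\{X/h\in\mathcal C_j\}\,\big(e\,\Phi_j(X/h),\ \varphi-\varphi_j\big),\qquad \Phi_0\equiv0.$$
Given the counts, the sums $\sum_iV_j(W_i)$ are independent. Each is a sum of $n_j$ bounded centered vectors with a common covariance $\Sigma_j$.

Couple these sums, independently across $j$, with $\sqrt{n_j}\,\Gamma_j$, where $\Gamma_j\sim N(0,\Sigma_j)$ and $x=(\log n)^2$. The conditional law of $(\Gamma_j)$ does not depend on the counts, so $(\Gamma_j)$ is independent of them.

The coupling errors are conditionally independent and centered, with second moments $O(n)$. Truncating them at $x$ changes them with negligible probability, and changes their means negligibly by the Cauchy–Schwarz inequality. Also $\max_j|\sqrt{n_j}-\sqrt{np_j}|\prec1$. Hoeffding's inequality and the Gaussian tail bound thus give, for nonrandom vectors $a_j$,
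$$\sum_ja_j^\top\Big\{\sum_iV_j(W_i)-\sqrt{np_j}\,\Gamma_j\Big\}\prec\Big(\sum_j|a_j|^2\Big)^{1/2}. \tag{A.10}$$

Let $\mathbb G$ denote the centered Gaussian process with covariance $\mathbb E[F_1(W)F_2(W)]$. Since $(\sqrt{p_j}\,\Gamma_j)_j$ has the law of $(\mathbb G(V_j))_j$, we may construct $\mathbb G$, independently of the counts, so that these vectors agree. Define
$$\mathbb W(F)=h^{-1/2}\mathbb G(eF(X/h)),\qquad\zeta=\mathbb G\Big(\sum_j\mathbf 1\{X/h\in\mathcal C_j\}(\varphi-\varphi_j)\Big).$$
Because $\mathbb E[e^2\mid X=x]f(x)=1$ on $\mathcal J$, the process $\mathbb W$ is white noise on $\mathcal J/h$. The vector $\zeta$ satisfies the conditions of Lemma 6, with $q_2(y)=f(hy)\mathbb E[e\varphi\mid X=hy]$.

Put $\zeta^c=n^{-1/2}\sum_jn_j\varphi_j$. This is a function of the counts, and $\zeta^c\prec1$ by Hoeffding's inequality. Step 1 and (A.10) give
$$|\xi_n-\xi^\circ|_T\prec b^s,\qquad\zeta_n-\zeta-\zeta^c\prec b^s.$$
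By Lemma 7,
$$M_n=\big|\xi^\circ+(\bar q_0+h^{1/2}\bar q_1^\top\zeta^c)+h^{1/2}\bar q_1^\top\zeta\big|_T+O_\prec(h+b^s).$$
Condition on the counts, and apply Lemma 6 with $\beta=n^\varepsilon(nh^5+h)^{1/2}$ at the levels $u\pm n^\varepsilon R_n$, for small $\varepsilon$. Together with (F1), this proves the first claim.

*Step 3: the bootstrap.* Given the data, the multiplier process is Gaussian. By the bounds on $\hat U_i$ and $\hat v$ in the proof of Lemma 7, its difference from
$$(nh)^{-1/2}\sum_iG_ie_iK_t^\flat(X_i/h)$$
has conditional variance $O_\prec(\gamma_n^2+b^{2s})$. The displayed sum can be written as $b^{1/2}\sum_jc_j(t)^\top\hat A_j^{1/2}\Gamma_j^*$. Here the $\Gamma_j^*$ are independent standard normal vectors, independent of the data, and
$$\hat A_j=\frac1{nhb}\sum_{i:\,X_i/h\in\mathcal C_j}e_i^2\,(\Phi_j\Phi_j^\top)(X_i/h).$$

Each $\hat A_j$ has the same positive definite mean $A=\big(\int_0^1z^{l+l'}dz\big)_{0\le l,l'<s}$. Bernstein's inequality gives $\max_j|\hat A_j-A|\prec b^s$, and the matrix square root is Lipschitz near $A$. Replacing $\hat A_j$ by $A$ therefore costs $O_\prec(b^s)$. The resulting process has the law of $\mathbb W(K_t^\flat)$.

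Hence $M_n^*-|\xi^*|_T\prec R_n$ for a copy $\xi^*$ of $\xi$ that is independent of the data. By Markov's inequality, the conditional probability that this difference exceeds $n^\varepsilon R_n$ in modulus is at most $1/n$, outside a set of data of negligible probability. Now apply (F1). ∎

**Proof of Theorem 2.** The level $c_A$ is regular, so the first assertion follows from Lemmas 5 and 8.

For the second, take a small $\varepsilon>0$. Let $u_\pm$ be the quantiles of order $1-\alpha\pm n^\varepsilon R_n$ of $|\xi|_T$, whose distribution is continuous by (F1). These levels are regular: (F2) bounds them from above, and the maximum of $\xi^\circ$ over $\lfloor T/(2L)\rfloor$ independent points bounds them from below.

By the second part of Lemma 8, $u_-\le c_B\le u_+$ except with negligible probability. The first part, applied at $u_\pm$, then gives $\mathbb P(M_n\le c_B)=1-\alpha+O(n^\varepsilon R_n)$. ∎

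## References

Abramowitz, M., and I. A. Stegun (1964): *Handbook of Mathematical Functions*. National Bureau of Standards.

Arratia, R., L. Goldstein, and L. Gordon (1989): "Two moments suffice for Poisson approximations: the Chen–Stein method," *Annals of Probability*, 17, 9–25.

Azaïs, J.-M., J.-M. Bardet, and M. Wschebor (2002): "On the tails of the distribution of the maximum of a smooth stationary Gaussian process," *ESAIM: Probability and Statistics*, 6, 177–184.

Azaïs, J.-M., and M. Wschebor (2009): *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014): "Anti-concentration and honest, adaptive confidence bands," *Annals of Statistics*, 42, 1787–1818.

Cohn, H., and N. Elkies (2003): "New upper bounds on sphere packings I," *Annals of Mathematics*, 157, 689–714.

Fan, Q., Y.-C. Hsu, R. P. Lieli, and Y. Zhang (2022): "Estimation of conditional average treatment effects with high-dimensional data," *Journal of Business & Economic Statistics*, 40, 313–327.

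Hall, P. (1991): "On convergence rates of suprema," *Probability Theory and Related Fields*, 89, 447–455.

Imai, S., L. Qin, and T. Yanagi (2026): "Doubly robust uniform confidence bands for group-time conditional average treatment effects in difference-in-differences," arXiv:2305.02185.

Konakov, V., V. Panov, and V. Piterbarg (2020): "Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates," arXiv:2005.11249.

Kratz, M. F., and H. Rootzén (1997): "On the rate of convergence for extremes of mean square differentiable stationary normal processes," *Journal of Applied Probability*, 34, 908–923.

Lee, S., R. Okui, and Y.-J. Whang (2017): "Doubly robust uniform confidence band for the conditional average treatment effect function," *Journal of Applied Econometrics*, 32, 1207–1225. Numbering follows arXiv:1601.02801, version of October 2016.

Piterbarg, V. I. (1996): *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

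Piterbarg, V. I., and Yu. A. Scherbakova (2020): "On accompanying measures and asymptotic expansions in limit theorems for maximum of random variables," arXiv:2010.10972.

Rootzén, H. (1983): "The rate of convergence of extremes of stationary normal sequences," *Advances in Applied Probability*, 15, 54–80.

Seide, P. (1958): "Compressive buckling of a long simply supported plate on an elastic foundation," *Journal of the Aeronautical Sciences*, 25, 382–384.

Taylor, J., A. Takemura, and R. J. Adler (2005): "Validity of the expected Euler characteristic heuristic," *Annals of Probability*, 33, 1362–1396.

Tsuda, T., Y. Jin, and R. Okui (2026): "A uniform confidence band for the marginal treatment effect function," arXiv:2501.17455.

van der Maas, G. J. (1954): "A simplified calculation for Dolph–Tchebycheff arrays," *Journal of Applied Physics*, 25, 121–124.

Zaitsev, A. Yu. (1987): "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probability Theory and Related Fields*, 74, 535–566.
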